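# A family of linear programs which requires $\Omega(\sqrt{mn}\,L/\kappa^{1/12})$ rank one changes to keep condition number $\kappa\le n^3$ along the central path

Claude

*Autonomous unpublished manuscript*

Path-following algorithms for linear programming save work by keeping an approximation to the Hessian of the logarithmic barrier and correcting it by matrices of rank one. We bound the number of corrections needed to keep its relative condition number at most $\kappa$. Let $m$ be the number of constraints and $n$ the number of variables, and let $\theta=(\kappa^{1/12}\sqrt n+\kappa^{1/4})/\sqrt m$. For $m\ge400n$, and for a size bound $L$ between a constant times $\sqrt n\ln(m\kappa)$ and $2^{\sqrt n/4}/\sqrt m$, we construct programs on which every method that stays near the central path needs $\Omega(nL/\ln(1+\theta))$ corrections. The corrections may be arbitrary and may be planned in advance. When $\kappa$ exceeds an absolute constant, a rule with no knowledge of later iterates attains this bound.

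*Key words:* Linear programming, interior point methods, partial updating, preconditioning, lower bounds.

## 1. Introduction

Consider the program

$$\max\ c^{\mathrm T}x\quad\text{s.t.}\quad Ax\ge b,$$

with integer data, where $A$ is $m\times n$ and the feasible set is a bounded polytope with interior points. As in Vaidya [15], its size is measured by

$$L=\log_2(\text{largest absolute value of a minor of }A)+\log_2\|b\|_\infty+\log_2\|c\|_\infty+\log_2(m+n).$$

The algorithm in [15] follows the path of centers of Renegar [13] for $O(\sqrt m\,L)$ iterations. Like Karmarkar's algorithm [9], it approximates the Hessian by a matrix $A^{\mathrm T}DA$ and corrects an entry of the diagonal matrix $D$ only after that entry has drifted. There are $O(mL)$ such rank one changes, and they account for the term $mn^2L$ in the running time. We ask how far their number can be reduced.

Two ways of reducing it are known. The first is to recompute the matrix periodically [14, 10], and gives total rank $O(\sqrt{mn}\,L)$. Vladu [17] reaches the same count, up to logarithms, with quasi-Newton corrections. The second is to accept a large relative condition number $\kappa$ and use the matrix as a preconditioner. This was done by Nesterov and Nemirovskii [12], and by Anstreicher [2], who obtained $O(n^3L/\ln n)$ operations. The lower bounds known to us concern the number of iterations [1, 6], or are conditional and concern arbitrary sequences of matrices [4]. They do not give the total rank that a central path can force.

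We give a lower bound (Theorem 1) and a matching upper bound (Theorem 2). Let

$$\theta=\frac{\kappa^{1/12}\sqrt n+\kappa^{1/4}}{\sqrt m}.$$

Suppose that the iterates stay near the central path of the logarithmic barrier, that the parameters are in the range (3.3) below, and that $\kappa$ exceeds an absolute constant. Then the worst-case number of rank one changes is $\Theta(nL/\ln(1+\theta))$. There are three regimes.

| Regime | Order of the number of changes |
|---|---|
| $\theta\le2,\ \kappa\le n^3$ | $\sqrt{mn}\,L/\kappa^{1/12}$ |
| $\theta\le2,\ \kappa\ge n^3$ | $n\sqrt m\,L/\kappa^{1/4}$ |
| $\theta\ge2$ | $nL/\ln\theta$ |

The lower bound holds for all $\kappa\ge1$. In particular, in this range the count $O(mL)$ of [15] can be lowered to $O(\sqrt{mn}\,L)$ and no further.

Section 2 has the definitions and an outline. Section 3 has the construction and reduces Theorem 1 to three lemmas, which are proved in Sections 4 to 7. Section 8 proves Theorem 2. Section 9 applies the results to [15] and gives some extensions.

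## 2. An overview

Let $a_i^{\mathrm T}$ be row $i$ of $A$, and let $s_i(x)=a_i^{\mathrm T}x-b_i$. For an interior point $x$ and $\mu>0$ put

$$\Phi_\mu(x)=-\frac{c^{\mathrm T}x}{\mu}-\sum_{i=1}^m\ln s_i(x),\qquad H(x)=\sum_{i=1}^m\frac{a_ia_i^{\mathrm T}}{s_i(x)^2}.$$

Let $x(\mu)$ minimize $\Phi_\mu$, and let $g_\mu(x)=\Phi_\mu(x)-\Phi_\mu(x(\mu))$.

A *trajectory* is a sequence of interior points $x^0,\dots,x^I$ with parameters $\mu_0\ge\dots\ge\mu_I>0$ such that:

(i) $g_{\mu_k}(x^k)\le1$ for all $k$.

(ii) For each $\mu\in[\mu_k,\mu_{k-1}]$, some point $x$ of the segment $[x^{k-1},x^k]$ has $g_\mu(x)\le1$.

Its *length* is $\ln(\mu_0/\mu_I)$. The steps are not otherwise restricted.

A *$\kappa$-schedule* for a trajectory is a sequence of symmetric positive definite matrices $B_0,\dots,B_I$ such that the largest eigenvalue of $B_k^{-1}H(x^k)$ is at most $\kappa$ times the smallest. Its *total rank* is $\sum_k\operatorname{rank}(B_k-B_{k-1})$. The condition on $B_k$ is invariant under scaling, so rescaling the maintained matrix is in effect free. We write $B\preceq C$ when $C-B$ is positive semidefinite.

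The exponent $1/12$ has the following informal explanation. Let $N\approx\kappa^{1/6}$, and arrange the variables in an $N\times N$ array with about $n/N^2$ in each cell. In a first phase the slacks are about $N^2$, and each row in turn dips to $1$. In a second phase they are about $N$, and each column in turn rises to $N^3$. So every slack varies by a factor $N^3\approx\sqrt\kappa$, and this forces rank $\Omega(n)$.

Any two moments, however, see the full factor in only about one cell. Because of this, both phases fit into an interval of $\ln\mu$ of length about $\sqrt{nN/m}=\kappa^{1/12}\sqrt{n/m}$.

To drive this pattern we press the path against a polygon inscribed in a hyperbola, whose vertices prescribe the slacks. Steering a central path by repeated constraints is an idea of Deza, Nematollahi and Terlaky [6]. The polygon is generated by reflections, a device of Ben-Tal and Nemirovski [3] generalized by Kaibel and Pashkovich [8]. Each reflection doubles the number of times the pattern occurs.

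## 3. The linear program

Let $n\ge16$, $m\ge400n$ and $\kappa\ge1$. Let $J$ be an integer with $1\le J\le\sqrt n/4$. Define

$$N=\Big\lfloor\min\Big\{\kappa^{1/6},\frac{\sqrt n}2,\frac m{400n}\Big\}\Big\rfloor,\qquad r=\Big\lfloor\frac n{4N^2}\Big\rfloor,\qquad G=\lceil200\sqrt\kappa\,\rceil,$$

$$Q=\Big\lfloor\sqrt{\frac m{1600rN}}\Big\rfloor,\qquad\Lambda=\Big(1+22\sqrt{\frac{rG}m}\Big)^2.$$

These numbers do not depend on $J$. They satisfy

$$n/8\le rN^2\le n/4,\qquad rN\ge\sqrt n/4\ge J,\qquad G\ge200N^3,\qquad Q\ge N.\tag{3.1}$$

**Positions.** Let $Q'=\lceil\Lambda(Q+N)\rceil$. For $0\le j<N$, give the number $Q(Q+j)$ the *label* $(0,j)$ and the number $Q'(Q+j)$ the label $(1,j)$. The first entry of a label is its *type*. The second is read modulo $N$. Let $P_0$ be the set of these $2N$ integers. For $1\le i\le J$ let

$$\gamma_i=\lceil\Lambda(\max P_{i-1})^2\rceil,\qquad P_i=P_{i-1}\cup\{\gamma_i/t:t\in P_{i-1}\},$$

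where $\gamma_i/t$ inherits the label of $t$. The elements of $P=P_J$ are called *positions*.

The set $P$ consists of $2^J$ copies of $P_0$, which we call *blocks*, lying in disjoint intervals. Each block consists of two *clusters* of $N$ positions, one of each type. Positions in different clusters differ by a factor of at least $\Lambda$.

**Profiles.** For a residue $d$ modulo $N$, let $|d|$ be its cyclic distance from $0$, and let

$$p(d)=1+|d|^2,\qquad q(d)=\lceil G/p(d)\rceil.$$

We use $F=n-2N-J$ indices $\iota$. Of these, $2rN^2$ are the quadruples $(\varepsilon,\alpha,\beta,l)$, where $\varepsilon\in\{0,1\}$, $\alpha$ and $\beta$ are residues, and $1\le l\le r$. For such an index, and a position $t$ with label $(\varepsilon',j)$, let

$$\sigma_\iota(t)=\begin{cases}p(j-\alpha)&\text{if }\varepsilon'=\varepsilon,\\ q(j-\beta)&\text{if }\varepsilon'\ne\varepsilon.\end{cases}$$

The remaining indices are *spare*, and for them $\sigma_\iota(t)=1$.

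**Variables and constraints.** The $n$ variables are $z_t$ for $t\in P_0$, $\eta_1,\dots,\eta_J$, and the $w_\iota$. We abbreviate the following linear forms:

$$y=\sum_tz_t,\qquad S_\iota=\sum_t\sigma_\iota(t)z_t,\qquad u_i=\sum_ttz_t+\sum_{l\le i}\gamma_l\eta_l,\qquad v_i=\sum_t\frac{z_t}t-\sum_{l\le i}\eta_l.$$

The program is to maximize $-v_J$ subject to

$$z_t\ge0,\qquad\eta_i\ge0,\qquad\gamma_iv_i\ge u_{i-1}\ \ (1\le i\le J),\qquad u_J\le1,\tag{3.2a}$$

$$0\le w_\iota\le S_\iota,\tag{3.2b}$$

$$y\ge0\quad(\text{repeated }M\text{ times}).\tag{3.2c}$$

Here $M$ is chosen so that there are $m$ constraints in all. Thus $M\ge m-2n$, and $\nu=M+2F$ lies in $[m/2,m]$.

The polytope is bounded because all variables are nonnegative and $u_J\le1$. Lemma 4 shows that it has interior points. The substitution $z_t=tz_t'$ makes the data integral, and $L$ refers to that form. A linear substitution does not affect $g_\mu$, ranks or relative condition numbers, so we continue to work with $z$.

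**Theorem 1.** *There are absolute constants $c_1,C_1>0$ with the following property. Suppose that $\kappa\ge1$ and*

$$m\ge400n,\qquad C_1\sqrt n\ln(m\kappa)\le\bar L\le2^{\sqrt n/4}/\sqrt m.\tag{3.3}$$

*Then $J$ can be chosen so that the program has $L\le\bar L$, and so that on every trajectory with $\mu_0\ge1$ and $\mu_I\le2^{-2L}$, every $\kappa$-schedule has total rank at least $c_1n\bar L/\ln(1+\theta)$.*

We reduce the theorem to three lemmas. Say that an interior point *matches* a position with label $(\varepsilon,j)$ if it satisfies both of the following.

(a) $S_\iota/y\ge G/2$ for all $\iota=(1-\varepsilon,\alpha,j,l)$.

(b) $S_\iota/y\le12$ for all $\iota=(\varepsilon,j,\beta,l)$, except for at most $N/4$ values of $\beta$.

**Lemma 1.** *On a trajectory with $\mu_0\ge1$ and $\mu_I\le2^{-2L}$ there are a one-to-one map $k$ and a nondecreasing map $\bar k$ from $P$ to $\{0,\dots,I\}$ such that $k(t)\in\{\bar k(t)-1,\bar k(t)\}$ and $x^{k(t)}$ matches $t$.*

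**Lemma 2.** *Let $k_1<\dots<k_{2N}$ be the indices $k(t)$ of the positions in one block. For every $\kappa$-schedule, the sequence $B_{k_1},\dots,B_{k_{2N}}$ has total rank at least $rN^2/32$.*

**Lemma 3.** *We have $1/\sqrt m\le\ln\Lambda=O(\ln(1+\theta))$. Moreover, $L\le C_2(\sqrt n\ln(m\kappa)+2^J\ln\Lambda)$ for an absolute constant $C_2\ge1$.*

Lemmas 1, 2 and 3 are proved in Sections 5, 6 and 7 respectively.

**Proof of Theorem 1.** Take $C_1$ large; then (3.3) forces $n\ge16$. Let $J$ be the largest integer with $2C_22^J\ln\Lambda\le\bar L$. By Lemma 3 and (3.3), we have $1\le J\le\sqrt n/4$ and $L\le\bar L$.

Charge to each block the steps from $x^{k-1}$ to $x^k$ with $k_1<k\le k_{2N}$. By Lemma 2 and subadditivity of rank, these steps have total rank at least $n/256$.

If step $k$ is charged to a block, then $k$ lies between the least and greatest values of $\bar k$ on that block. Suppose it were charged to three blocks. Then $\bar k$ would equal $k$ on the middle block, at the last position of the first, and at the first position of the third. This is impossible, since at most two positions have $k(t)\in\{k-1,k\}$.

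Hence the total rank is at least $2^Jn/512\ge n\bar L/(2048C_2\ln\Lambda)$. Lemma 3 completes the proof. □

## 4. Mixtures and profiles

A *mixture* for a feasible point is a system of weights $\zeta_t\ge0$, $t\in P$, such that

$$u_J=\sum_{t\in P}t\zeta_t,\qquad v_J=\sum_{t\in P}\zeta_t/t,$$

and such that each $z_t$ is the total weight of the positions that have the label of $t$. It follows that $y=\sum_t\zeta_t$ and $S_\iota=\sum_t\sigma_\iota(t)\zeta_t$.

**Lemma 4.** *Every feasible point has a mixture. For each $t\in P$ there is a feasible point $V_t$ with $w_\iota=S_\iota/2$ for all $\iota$ which has as a mixture the single weight $\zeta_t=1/t$. The polytope has interior points.*

**Proof.** The weights $z$ represent $(u_0,v_0)$ on $P_0$. Suppose $(u_{i-1},v_{i-1})$ is represented on $P_{i-1}$. Since $\gamma_i>t^2$ on $P_{i-1}$, the number $v_{i-1}-u_{i-1}/\gamma_i$ is nonnegative, and it is positive if $y>0$.

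The two constraints of index $i$ say that $\eta_i=\lambda_i(v_{i-1}-u_{i-1}/\gamma_i)$ for some $\lambda_i\in[0,1]$. Then

$$(u_i,v_i)=(1-\lambda_i)(u_{i-1},v_{i-1})+\lambda_i(\gamma_iv_{i-1},u_{i-1}/\gamma_i).$$

So moving the fraction $\lambda_i$ of each weight from $t$ to $\gamma_i/t$ represents $(u_i,v_i)$, and it preserves labels.

To get $V_t$, put weight $1/t$ on the element of $P_0$ with the label of $t$, and choose each $\lambda_i\in\{0,1\}$ so as to carry it to $t$. Then $u_J=1$. To get an interior point, take small positive $z$, all $\lambda_i=\frac12$, and $w_\iota=S_\iota/2$. □

For positions $t,t'$ with labels $(\varepsilon,j)$ and $(\varepsilon',j')$, define

$$\Delta(t,t')=\begin{cases}N|j-j'|^2&\text{if they lie in the same cluster,}\\ G&\text{otherwise,}\end{cases}\qquad\chi(t,t')=\frac{(t-t')^2}{2tt'}.$$

Note that $\Delta(t,t')\ge N$ when $t\ne t'$. The next lemma compares what the constraints (3.2b) can gain from a change of position with what that change costs.

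**Lemma 5.** *For all positions $t$ and $t'$,*

$$\sum_\iota\Big(\frac{\sigma_\iota(t')}{\sigma_\iota(t)}-1\Big)\le25r\Delta(t,t')\qquad\text{and}\qquad\nu\chi(t,t')\ge100r\Delta(t,t').$$

**Proof.** Spare indices contribute nothing to the sum. We have $p\le N^2$. Summing over all residues gives

$$\sum1/p\le4,\qquad\sum p\le N^3\le G,\qquad\sum q\le5G,\qquad\sum1/q\le1.\tag{4.1}$$

If the types of $t$ and $t'$ differ, the sum is at most

$$r\Big(\sum1/p\Big)\Big(\sum q\Big)+r\Big(\sum p\Big)\Big(\sum1/q\Big)\le21rG.$$

Suppose the types agree, and let $d=j'-j$. The sum vanishes if $d=0$, so let $d\ne0$. The sum equals $rN(\Sigma_p+\Sigma_q)$, where for an even positive function $f$,

$$\Sigma_f=\sum_\alpha\Big(\frac{f(\alpha+d)}{f(\alpha)}-1\Big)=\frac12\sum_\alpha\frac{(f(\alpha+d)-f(\alpha))^2}{f(\alpha)f(\alpha+d)}.$$

The second form comes from averaging with the substitution $\alpha\mapsto-\alpha-d$.

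Write $p,q$ for the values at $\alpha$, and $p',q'$ for those at $\alpha+d$. Since $(p'-p)^2\le2|d|^2(p+p')$, (4.1) gives $\Sigma_p\le8|d|^2$. Also $|q'-q|\le G|p'-p|/(pp')+1$ and $qq'\ge G^2/(pp')$, so

$$\frac{(q'-q)^2}{qq'}\le\frac{2(p'-p)^2}{pp'}+\frac{2N^4}{G^2}.$$

Hence $\Sigma_q\le2\Sigma_p+1\le17|d|^2$. The sum is therefore at most $25rN|d|^2$, and this is also at most $25rG$. The first inequality follows.

Within a cluster, $\chi=(j-j')^2/(2(Q+j)(Q+j'))\ge|j-j'|^2/(8Q^2)$, and $\nu/(8Q^2)\ge100rN$. Between clusters, $\chi\ge\frac12(\sqrt\Lambda-1)^2=242rG/m$. Since $\nu\ge m/2$, the second inequality follows. □

## 5. Locating the iterates

Let $\mu(t)=2/(\nu t^2)$. We show that at this value of the parameter, any point near the central path has most of its weight on $t$.

**Lemma 6.** *Let $g_{\mu(t)}(x)\le1$, and let $\zeta$ be any mixture for $x$. Then*

$$\sum_{t'\in P}\zeta_{t'}\big(\Delta(t,t')-0.4N\big)\le0.\tag{5.1}$$

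**Proof.** Let $\mu=\mu(t)$. Remove from $\Phi_\mu$ the terms of the $2N+2J+1\le5rN$ constraints (3.2a). This leaves the convex function

$$\Psi=\frac{v_J}\mu-M\ln y-\sum_\iota\ln\big(w_\iota(S_\iota-w_\iota)\big),$$

which is finite at $V_t$. At $x'=(x+V_t)/2$, every slack is at least half its value at $x$. Therefore

$$-1\le\Phi_\mu(x')-\Phi_\mu(x)\le\tfrac12\big(\Psi(V_t)-\Psi(x)\big)+5rN\ln2,$$

and so

$$\Psi(x)-\Psi(V_t)\le2+7rN\le10rN.\tag{5.2}$$

We now bound the same difference from below. Let $\rho=t\,y(x)$, and let $\mathbf E$ denote the average over $t'$ with weights $\zeta_{t'}/y(x)$. Since $\rho\,\mathbf E[t'/t]=u_J\le1$, the first term of $\Psi$ contributes

$$\frac\nu2\rho\,\mathbf E[t/t']-\frac\nu2\ \ge\ \frac\nu2\rho\,\mathbf E[t/t'+t'/t]-\nu\ =\ \nu(\rho-1)+\nu\rho\,\mathbf E\chi.$$

The second term contributes $-M\ln\rho$. For the third we use $w(S-w)\le S^2/4$, the inequality $-\ln a\ge1-a$, and Lemma 5. Its contribution is at least

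$$2\sum_\iota\Big(1-\rho\,\frac{\mathbf E\sigma_\iota(t')}{\sigma_\iota(t)}\Big)\ \ge\ 2F(1-\rho)-50r\rho\,\mathbf E\Delta.$$

Add the three contributions, recall that $\nu=M+2F$, and use Lemma 5 again. With (5.2) this gives

$$M(\rho-1-\ln\rho)+50r\rho\,\mathbf E\Delta\le10rN.$$

Both terms on the left are nonnegative. If $\rho<\frac12$, the first would exceed $0.19M>10rN$. Hence $\rho\ge\frac12$, and $\mathbf E\Delta\le0.4N$. □

**Proof of Lemma 1.** Up to sign, $\gamma_J$ is an entry of the constraint matrix. So every position satisfies $t\le\gamma_J\le2^L/m$, and therefore $2^{-2L}\le\mu(t)\le1$. Let $\bar k(t)$ be the least $k\ge1$ with $\mu_k\le\mu(t)$. This map is nondecreasing.

Fix one mixture for each iterate. Some point of the segment ending at $x^{\bar k(t)}$ has $g_{\mu(t)}\le1$. The corresponding convex combination of the two fixed mixtures is a mixture for that point, so it satisfies (5.1). As (5.1) is linear in $\zeta$, the mixture of one endpoint satisfies it too. Let $x^{k(t)}$ be that endpoint.

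For this mixture $\mathbf E\Delta\le0.4N$, so at least the fraction $0.6$ of its weight is on $t$. Thus $k$ is one-to-one. Let $t$ have label $(\varepsilon,j)$. Since $q(0)=G$, condition (a) holds.

For (b), take $\iota=(\varepsilon,j,\beta,l)$ and average $\sigma_\iota(t')-1$ over $\beta$. If $t'$ is in the cluster of $t$, the result is $\Delta(t,t')/N$. Otherwise (4.1) shows that it is at most $\max\{N^2,5G/N\}=5\Delta(t,t')/N$. So the average of $S_\iota/y$ over $\beta$ is at most $1+5\,\mathbf E\Delta/N\le3$. Markov's inequality gives (b). □

## 6. Bounding the rank

The matrices of a schedule need not be diagonal, so we cannot count changes coordinate by coordinate. The following lemma replaces such a count.

**Lemma 7.** *Let $C_0,\dots,C_h$ be positive definite $d\times d$ matrices with total rank $R$. Suppose that for each coordinate $i$, some $C_k$ has $(C_k)_{ii}\le\xi_1$ and some $C_l$ has $(C_l^{-1})_{ii}\le\xi_2$. If $\xi_1\xi_2\le\frac14$, then $R\ge d/4$.*

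**Proof.** Assign each coordinate $i$ to one $k$ with $(C_k)_{ii}\le\xi_1$. Let $X_k$ be the span of the coordinates assigned to $k$. Define

$$U_h=X_h,\qquad U_{k-1}=X_{k-1}\oplus\big(U_k\cap\ker(C_k-C_{k-1})\big).$$

Each sum is orthogonal, because $U_k\subseteq X_k\oplus\dots\oplus X_h$. We have $\dim U_0\ge d-R$.

Write $\operatorname{tr}(C|U)$ for the trace of the quadratic form $C$ restricted to $U$. The forms $C_{k-1}$ and $C_k$ agree on the second summand, so

$$\operatorname{tr}(C_{k-1}|U_{k-1})\le\xi_1\dim X_{k-1}+\operatorname{tr}(C_k|U_k).$$

Thus $\operatorname{tr}(C_0|U_0)\le\xi_1d$. The sequence of inverses also has total rank $R$. So there is likewise a subspace $U_0'$ of dimension at least $d-R$ with $\operatorname{tr}(C_0^{-1}|U_0')\le\xi_2d$.

Let $e$ run over an orthonormal basis of $U_0\cap U_0'$. Two applications of the Cauchy–Schwarz inequality give

$$d-2R\le\sum_e\sqrt{(e^{\mathrm T}C_0e)(e^{\mathrm T}C_0^{-1}e)}\le d\sqrt{\xi_1\xi_2}\le d/2.\qquad\square$$

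**Proof of Lemma 2.** The principal submatrix of $H$ on the variables $w$ is diagonal, with entries $w_\iota^{-2}+(S_\iota-w_\iota)^{-2}$. At an iterate $x^k$, replacing every $w_\iota$ by $S_\iota/2$ lowers $\Phi_{\mu_k}$ by

$$\sum_\iota\ln\frac{S_\iota^2}{4w_\iota(S_\iota-w_\iota)}\le1.\tag{6.1}$$

Each term is nonnegative, and hence at most $1$. It follows that

$$8/S_\iota^2\le H_{\iota\iota}\le16\mathrm e^2/S_\iota^2\le120/S_\iota^2.\tag{6.2}$$

For each $t$ in the block choose $\lambda(t)>0$ so that, at $x^{k(t)}$,

$$\lambda(t)\,y^2H/8\ \preceq\ B_{k(t)}\ \preceq\ \kappa\lambda(t)\,y^2H/8.$$

Take a median of $\lambda$ on each of the two clusters. Let $\lambda^*$ be the larger median, and let $\varepsilon$ be the type of its cluster. At least $N/2$ labels $(\varepsilon,\alpha)$ have $\lambda\ge\lambda^*$, and at least $N/2$ labels $(1-\varepsilon,\beta)$ have $\lambda\le\lambda^*$.

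Keep those indices $(\varepsilon,\alpha,\beta,l)$ for which $\alpha$ and $\beta$ are of this kind and $\beta$ is not an exception in (b) for the label $(\varepsilon,\alpha)$. There are at least $r(N/2)(N/4)=rN^2/8$ of them. Let $C(t)$ be the principal submatrix of $B_{k(t)}$ on these indices. Passing to submatrices does not increase the total rank.

Consider a kept index $\iota$. At the position labelled $(1-\varepsilon,\beta)$, condition (a) and (6.2) give

$$C(t)_{\iota\iota}\le60\kappa\lambda^*/G^2.$$

At the position labelled $(\varepsilon,\alpha)$ we have $C(t)\succeq\lambda^*\operatorname{diag}(y^2/S^2)$, so (b) gives

$$(C(t)^{-1})_{\iota\iota}\le144/\lambda^*.$$

The product of the two bounds is $8640\kappa/G^2<\frac14$. By Lemma 7 the total rank is at least $rN^2/32$. □

## 7. The size of the linear program

**Proof of Lemma 3.** The bound $\ln\Lambda\ge1/\sqrt m$ follows from $rG\ge1$. Next,

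$$rG/m=O\big(n\sqrt\kappa/(N^2m)\big),$$

and $N$ is at least half the minimum that defines it. According to which of the three terms attains that minimum, $rG/m$ is

$$O(n\kappa^{1/6}/m),\qquad O(\sqrt\kappa/m)\qquad\text{or}\qquad O\big((n\kappa^{1/6}/m)^3\big).$$

So $rG/m=O(\theta^2+\theta^6)$, which gives $\ln\Lambda=O(\ln(1+\theta))$.

By (3.1), $N/Q\le2\sqrt{1600rN^3/m}\le6\sqrt{rG/m}$, and hence $1+N/Q\le\sqrt\Lambda$. The least position is $Q^2$. Let $t_i=\max P_i$. Then

$$t_0\le\Lambda(Q+2N)(Q+N)\le Q^2\Lambda^3,\qquad Q^2t_i=\gamma_i\le\Lambda^2t_{i-1}^2.$$

Thus $\Lambda^2t_i/Q^2\le(\Lambda^2t_{i-1}/Q^2)^2$, and

$$\gamma_i\le m^2\Lambda^{5\cdot2^i}.\tag{7.1}$$

In the integral form, $b$ and $c$ have entries $0,\pm1$. Consider a nonzero minor of $A$. Expand it along the rows $w_\iota\ge0$, and then along the remaining columns $w_\iota$. At each expansion there is one nonzero entry, equal to $\pm1$. What is left is a minor in the columns of $z'$ and $\eta$, of order at most $2N+J\le2\sqrt n$.

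In these columns, the row $\gamma_iv_i\ge u_{i-1}$ has entries of absolute value at most $2\gamma_i$, and the row $u_J\le1$ has entries of absolute value at most $\gamma_J$. All other entries are at most $Gt_0=(m\kappa)^{O(1)}$. So the minor is at most $(m\kappa)^{O(\sqrt n)}\gamma_J\prod_i\gamma_i$ in absolute value. The bound on $L$ now follows from (7.1). □

## 8. Attaining the bound

In this section the linear program is arbitrary. Let $\Gamma=4+\theta$ and $\hat H_k=\mu_kH(x^k)$. To *shrink* a positive definite matrix $B$ along a vector $v$ is to replace it by

$$B-\Big(1-\frac1\Gamma\Big)\frac{Bvv^{\mathrm T}B}{v^{\mathrm T}Bv}.$$

The result is positive definite, and both $B$ and $B^{-1}$ change by rank one.

Start with $B=\hat H_0$. At iterate $k$, repeat the following steps for as long as one of them applies.

(1) If $v^{\mathrm T}Bv>\kappa\,v^{\mathrm T}\hat H_kv$ for some $v$, shrink $B$ along $v$.

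(2) If $v^{\mathrm T}B^{-1}v>v^{\mathrm T}\hat H_k^{-1}v$ for some $v$, shrink $B^{-1}$ along $v$.

Let $B_k$ be the resulting matrix. Then $\hat H_k\preceq B_k\preceq\kappa\hat H_k$.

**Theorem 2.** *There is an absolute constant $\kappa_0$ such that for $\kappa\ge\kappa_0$, on every trajectory of length $T$, this rule produces a $\kappa$-schedule with $O(n(T+\ln\kappa)/\ln(1+\theta))$ rank one changes.*

For $T=O(L)$ this matches Theorem 1. Corrections of this kind, and the potential by which we count them, are due to Dunagan and Harvey [7]. They were brought to interior point methods by Vladu [17]. The dependence on $\kappa$ comes from Lemma 8 below.

### 8.1. Oscillation of the slacks

Let $\mu=\mathrm e^{-\tau}$ and $\psi_i(\tau)=\ln(\sqrt\mu/s_i(x(\mu)))$. Let $s$ and $s'$ be the slack vectors at $x(\mu)$ and $x(\mu')$. Optimality gives $\mu\sum a_i/s_i=-c=\mu'\sum a_i/s_i'$. Taking the inner product with $x(\mu')-x(\mu)$ yields

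$$\mu\sum_i s_i'/s_i+\mu'\sum_i s_i/s_i'=m(\mu+\mu').$$

This identity is classical; compare [12, 16]. Dividing by $2\sqrt{\mu\mu'}$, we may write it as

$$\sum_i\big(\cosh(\psi_i(\tau)-\psi_i(\tau'))-1\big)=Z(|\tau-\tau'|),\qquad Z(\delta)=m(\cosh(\delta/2)-1).\tag{8.1}$$

Letting $\tau'\to\tau$ gives $\sum_i\dot\psi_i^2=m/4$. The power series shows that $Z(\lambda\delta)\le\lambda^2Z(\delta)$ for $0\le\lambda\le1$.

A *$K$-swing* of $\psi_i$ is an interval on which its maximum and minimum differ by at least $\ln K$.

**Lemma 8.** *Let $K\ge\mathrm e$, and let $W$ be an interval of length $\delta$.*

(i) *$W$ is a $K$-swing for at most $6Z(\delta)/K^{1/3}$ indices $i$.*

(ii) *Suppose that for each $i$ we are given $K$-swings of $\psi_i$ in $W$ with disjoint interiors. Their total number is at most $36Z(2\delta)/K^{1/3}$.*

**Proof.** Let $X_i=\delta\int_W\dot\psi_i^2$. Let $Y_i$ be the product of the means of $\mathrm e^{\psi_i}$ and $\mathrm e^{-\psi_i}$ on $W$. Then $Y_i$ is also the mean of $\cosh(\psi_i(\tau)-\psi_i(\tau'))$ on $W\times W$. So $Y_i\ge1$, and

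$$\sum_i(X_i+Y_i-1)\le m\delta^2/4+Z(\delta)\le3Z(\delta).$$

Suppose $W$ is a $K$-swing of $\psi_i$. By the Cauchy–Schwarz inequality, $X_i\ge1$, and $\psi_i$ changes by at most $1$ over any subinterval of length $\delta/X_i$. So $\psi_i$ is within $1$ of its maximum on at least the fraction $1/X_i$ of $W$, and likewise for its minimum. Hence $Y_iX_i^2\ge K/\mathrm e^2$, and

$$X_i+Y_i-1\ge\max\{X_i,Y_i\}\ge K^{1/3}/2.$$

This proves (i).

For (ii), consider the swings with length in $(2^{-l-1}\delta,2^{-l}\delta]$. Each lies in one of $2^l$ fixed intervals of length $2^{1-l}\delta$. Such an interval contains at most three of them for any one $i$. By (i) their number is at most $18\cdot2^l\cdot4^{-l}Z(2\delta)/K^{1/3}$. Now sum over $l\ge0$. □

### 8.2. Amortizing the changes

Put

$$K=\frac{\sqrt\kappa}{28\Gamma},\qquad h=\frac{\min\{1,\theta\}}{200}.$$

Since $\Gamma\le6\kappa^{1/4}$, we may choose $\kappa_0$ so that $K\ge\mathrm e^3$. From $\min\{1,\theta\}\le5\theta/\Gamma$ and $m\theta^2\le4\max\{n\kappa^{1/6},\sqrt\kappa\}$ we obtain, for $\lambda\ge0$,

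$$Z(\lambda h)\le mh^2\mathrm e^{\lambda/2}\le\tfrac1{50}\max\{nK^{1/3},K\}\,\mathrm e^{\lambda/2}.\tag{8.2}$$

Cover the range of $\tau$ on the trajectory by at most $T/h+1$ consecutive intervals $W_j$ of length $h$. The functions in the next lemma are used only in the analysis.

**Lemma 9.** *There are step functions $d_i$ with $\psi_i\le d_i\le\psi_i+\ln K$ that evolve as follows. For each $W_j$ there are $O(n)$ moves which change one $d_i$ by $\pm1$, followed by one move which changes every $d_i$ by at most $3$.*

**Proof.** Let

$$\bar d_i(j)=1+\max_{j'}\Big(\max_{W_{j'}}\psi_i-3|j-j'|\Big).$$

Then $|\bar d_i(j+1)-\bar d_i(j)|\le3$. On $W_j$, start $d_i$ at $\bar d_i(j)$. Lower it by $1$ whenever $d_i\ge\psi_i+\ln K$, and raise it by $1$ whenever $d_i\le\psi_i$. At the end of $W_j$, return it to $\bar d_i(j)$ by unit moves, and then pass to $\bar d_i(j+1)$. The return at most doubles the number of unit moves.

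Suppose first that $K\ge nK^{1/3}$. Take $\tau\in W_j$ and $\tau'\in W_{j'}$, and let $l=|j-j'|$. By (8.1) and (8.2),

$$\mathrm e^{\psi_i(\tau')-\psi_i(\tau)}\le2+\tfrac1{25}K\mathrm e^{(l+1)/2}<K\mathrm e^{3l-1}.$$

So $\psi_i<\bar d_i(j)<\psi_i+\ln K$ on $W_j$, and there are no unit moves.

Now suppose that $K<nK^{1/3}$. Divide the moves of $d_i$ on $W_j$, before the return, into maximal runs in one direction. The first run is downward. If it has at least $a$ moves, then for some $j'$, with $l=|j-j'|$, the convex hull of $W_j\cup W_{j'}$ is a $K\mathrm e^{a-2+3l}$-swing of $\psi_i$. By Lemma 8(i) and (8.2), the number of moves in first runs is at most

$$\sum_{a\ge1}\sum_{l\ge0}\frac{12\,Z((l+1)h)}{(K\mathrm e^{a-2+3l})^{1/3}}=O(n).$$

If a later run has at least $a$ moves, then the interval from the last move of the preceding run to the $a$th move of this one is a $K\mathrm e^{a-2}$-swing. For fixed $a$ and $i$ these intervals have disjoint interiors. By Lemma 8(ii), the number of moves in later runs is at most

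$$\sum_{a\ge1}\frac{36\,Z(2h)}{(K\mathrm e^{a-2})^{1/3}}=O(n).\qquad\square$$

**Proof of Theorem 2.** Let $\rho_i=s_i(x^k)/s_i(x(\mu_k))$. The optimality condition gives $g_{\mu_k}(x^k)=\sum_i(\rho_i-1-\ln\rho_i)$, so $\frac17\le\rho_i\le4$. Define

$$C=49\Gamma\sum_i\mathrm e^{2d_i}a_ia_i^{\mathrm T}.$$

Since $\hat H_k=\sum_i\rho_i^{-2}\mathrm e^{2\psi_i}a_ia_i^{\mathrm T}$, at $\tau=-\ln\mu_k$ we have

$$\Gamma\hat H_k\preceq C\preceq784\,\Gamma K^2\hat H_k=(\kappa/\Gamma)\hat H_k.\tag{8.3}$$

We use the potential

$$\mathcal E(B,C)=\ln\det\frac{B+C}2-\frac12\ln\det B-\frac12\ln\det C.$$

It equals $\sum\ln\cosh(\frac12\ln\lambda)$, where $\lambda$ runs over the eigenvalues of $C^{-1}B$. So it is nonnegative, and it is unchanged when both matrices are inverted. Initially it is at most $n\ln\kappa$.

In step (1), (8.3) gives $v^{\mathrm T}Bv\ge\Gamma v^{\mathrm T}Cv$. The step divides $\det B$ by $\Gamma$. It multiplies $\det(B+C)$ by

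$$1-\Big(1-\frac1\Gamma\Big)\frac{v^{\mathrm T}B(B+C)^{-1}Bv}{v^{\mathrm T}Bv}\le1-\Big(1-\frac1\Gamma\Big)\frac{v^{\mathrm T}Bv}{v^{\mathrm T}(B+C)v}\le\frac2{\Gamma+1},$$

where the first inequality is Cauchy–Schwarz. Hence $\mathcal E$ falls by at least $\ln((\Gamma+1)/(2\sqrt\Gamma))\ge\frac17\ln\Gamma$. The same argument, applied to the inverses, covers step (2).

Suppose $C$ changes to $C'$, where $C'-C$ has rank at most $l$ and $\mathrm e^{-a}C\preceq C'\preceq\mathrm e^aC$. Then $\ln\det C$ and $\ln\det(B+C)$ each change by at most $al$. By Lemma 9, the changes of $C$ therefore raise $\mathcal E$ by $O(n)$ for each $W_j$.

It follows that the number of steps is $O((n\ln\kappa+nT/h)/\ln\Gamma)$. Both $\ln\Gamma$ and $h\ln\Gamma$ are $\Omega(\ln(1+\theta))$, and the theorem is proved. □

## 9. Consequences and extensions

**The algorithm of [15].** Let $\omega(\beta)$ maximize $\sum_i\ln s_i(x)+m\ln(c^{\mathrm T}x-\beta)$. Let $f_\beta(x)$ be the amount by which this function at $x$ falls short of its maximum. Comparing gradients shows that $\omega(\beta)=x(\mu)$ for $\mu=(c^{\mathrm T}\omega(\beta)-\beta)/m$. The inequality $\ln(1+a)\le a$ gives $g_\mu\le f_\beta$.

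We use four facts from [15], where $\beta^{\max}$ is the optimal value.

- By Lemma 6 there, $\mu$ is continuous and nonincreasing in $\beta$.
- By Lemma 4 there, $m\mu$ lies between $\frac12(\beta^{\max}-\beta)$ and $\beta^{\max}-\beta$.
- The iterates satisfy $f_{\beta^k}(x^k)\le0.04$. By Lemma 7 there, $f_\beta(x^{k-1})<1$ for $\beta^{k-1}\le\beta\le\beta^k$.
- By Theorem 1 there, $\beta^{\max}-\beta\le2.5\cdot2^{-13L}$ at termination.

So the iterates form a trajectory of length $O(L)$ with $\mu_I\le2^{-2L}$. Our program is already in the format that the algorithm requires, and it has $\beta^{\max}=0$. Any start with $\beta^0\le-2m$, such as the value $-m^32^{2L}$ used in [15], gives $\mu_0\ge1$.

The matrices $A^{\mathrm T}DA$ of [15] form a $1.21$-schedule. By Theorem 1, in the range (3.3) they, and any replacement with bounded $\kappa$, have total rank $\Omega(\sqrt{mn}\,L)$ in the worst case.

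For $\kappa=1.21$ this is attained by the known restarting argument [14, 10]. Reset all of $D$ every $j=\lceil\sqrt n\,\rceil$ iterations, at rank at most $n$. The squared changes of the $\ln s_i$ sum to $O(1)$ in each iteration [15, Section 6]. Each intermediate reset of a single entry uses $\Omega(1/j)$ of this sum, so a period contains $O(j^2)=O(n)$ such resets.

**Operation counts.** Charge $n^2$ operations for a rank one change. Charge $\sqrt\kappa\,mn$ for the preconditioned solve in each of $\sqrt m\,L$ iterations. The total has order $(m^{1.5}n\sqrt\kappa+n^3/\ln(1+\theta))L$. For $m=\Theta(n^a)$ with $a$ fixed, balancing the two terms gives the following minimum over $\kappa$.

| Range of $a$ | Order of the minimum |
|---|---|
| $1\le a<10/9$ | $n^3L/\ln n$ |
| $10/9\le a\le3/2$ | $m^{9/14}n^{16/7}L$ |
| $a\ge3/2$ | $m^{1.5}nL$ |

Thus, under these charges and in the range (3.3), the logarithmic saving of the kind obtained in [2] is the most that $\kappa$-schedules can give when $m=\Theta(n)$.

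**Extensions of Theorem 1.** The theorem remains true, with other constants, under any one of the following changes.

(i) *A wider neighborhood.* The tolerance $1$ in the definition of a trajectory may be raised to $\max\{1,rN/16\}$, which is at least $\sqrt n/64$. The bound $10rN$ in (5.2) still holds. By the analogue of (6.1), the upper bound in (6.2) fails for at most $rN/16$ indices at each iterate. Lemma 2 uses that bound only for diagonal entries, and at no more than $N$ iterates. Discarding the affected indices leaves at least $rN^2/16$.

(ii) *Free temporary corrections.* It is enough that $B_k+E_k$ be positive definite and satisfy the condition number bound, for some symmetric $E_k$ of rank at most $rN/256$ that is not charged. Apply Lemma 2 to the matrices $B_k+E_k$. The $E_k$ account for rank at most $4N\cdot rN/256=rN^2/64$ in a block, which is half of the bound.

(iii) *No repeated constraints.* Replace two spare variables by a vector $\xi\in\mathbb R^2$, and increase $M$ by $4$. Replace (3.2c) by $y+o_j^{\mathrm T}\xi\ge0$ for $1\le j\le M$, where $o_j=M(j,j^2)-\sum_{l=1}^M(l,l^2)$. These constraints define distinct facets. Since $\sum_jo_j=0$, their barrier is at least $-M\ln y$, with equality at $\xi=0$. So Lemma 6 holds with $\xi=0$ in $V_t$. The new entries are $m^{O(1)}$, so Lemma 3 also holds.

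Theorem 1 bounds rank, and does not bound the arithmetic complexity of linear programming. It does not apply to methods that reweight the barrier [11] or that leave the neighborhood in (i). Nor does it prevent the cost of a unit of rank from being lowered by fast matrix multiplication [5, 14].
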